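# Polynomial-Time Random Features for the Inverse Generalized Variance Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the normalized, regularized inverse generalized variance kernel between measures has explicit random features that can be computed in polynomial time. The kernel on components may be the dot-product on a unit ball, or any kernel with bounded and efficiently computable random features. Two maps, applied separately to the two measures, reproduce the kernel within ε as a dot-product. Their cost is polynomial in the input size, the inverse regularization and 1/ε. At the price of a factor $e^{O(1/\varepsilon)}$ in time, a single map of dimension $O(\varepsilon^{-2})$ suffices.

The two-map construction also covers the Bhattacharyya affinity and the Jensen divergence between Gaussian mixtures. It further yields sublinear near neighbor search for the log-determinant divergence, with a constant approximation factor and at radii up to logarithmic in the size of the database. In both cases the cost is polynomial in a common condition bound on the covariances. Running times are expected times, in exact real arithmetic with shared randomness.

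**Keywords:** kernels on measures, semigroup kernels, generalized variance, random features, Poisson processes

## 1. Introduction

A kernel on measures compares two complex objects through the distributions of their components. Cuturi, Fukumizu and Vert (2005) proposed to do so by evaluating the dispersion of the merged measure. Their most successful example was the kernelized inverse generalized variance (IGV), whose normalized form is

$$k^\eta(\mu,\mu')=\frac{\sqrt{\det\big(I+\Sigma(\mu)/\eta\big)\,\det\big(I+\Sigma(\mu')/\eta\big)}}{\det\big(I+\Sigma(\frac{\mu+\mu'}{2})/\eta\big)}.\tag{1}$$

Here Σ is the variance operator in the feature space of a kernel κ on components. Every pair of objects requires a new determinant, and their paper closes by asking for methods that scale to large collections. Closely related determinants define the Bhattacharyya kernel between Gaussian laws (Kondor and Jebara, 2003) and the log-determinant divergence between covariance descriptors (Cherian et al., 2013).

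Random features avoid pairwise computations. Each object is mapped to a vector without looking at the others, and the kernel is read from dot-products. For translation-invariant kernels this follows from Bochner's theorem (Rahimi and Recht, 2007), and near-linear time constructions now exist for standard radial kernels (Mahabadi et al., 2026). For the Jensen divergence, Abdullah et al. (2015) treat explicit histograms, and Sutherland et al. (2015) expand low-dimensional densities in a basis.

For semigroup kernels, Yang et al. (2014) sample semicharacters from the integral representation. The normalization in (1) makes this exponentially expensive. If μ is uniform on $\{\pm e_1,\dots,\pm e_n\}$ and η = 1/n, the estimator of $k^\eta(\mu,\mu)=1$ given by the Gaussian integral for the determinant has second moment $(4/3)^{1/\eta}$. Short feature vectors do exist, by random projection in the feature space. To our knowledge, no polynomial-time way of computing them was known.

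We give two constructions, valid when κ is the dot-product on a unit ball or has bounded, efficiently computable random features.

- Theorem 6 gives one map Φ of dimension $O(\varepsilon^{-2})$ with $\langle\Phi(\mu),\Phi(\mu')\rangle\approx k^\eta(\mu,\mu')$. Its cost is $e^{O(1/\varepsilon)}$ times a polynomial in the input size and 1/η.
- Theorem 9, the main result, is polynomial in 1/ε as well. It uses two maps, with $\langle\Phi(\mu),\Psi(\mu')\rangle\approx k^\eta(\mu,\mu')$.

The second construction rests on a coupling of Gaussian laws. From P alone we draw one point, and from Q alone we compute a list whose length does not depend on the dimension. Except with small probability, the point is in the list or is much less likely under Q than under P.

Several ingredients are borrowed. Sampling with shared randomness is classical (Kleinberg and Tardos, 2002), and our bound on ranks is the Poisson matching argument of Li and Anantharam (2021). Square roots of densities and sine windows give dimension-free rounding, without a polynomial running time, in Kindler et al. (2008). Merging along a tree appears in tensor sketching (Ahle et al., 2020) and in particle methods (Lindsten et al., 2017). Revealing a vector through increasingly precise observations is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

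Section 2 fixes notations, and Section 3 reduces the IGV to a sequence of nearly isotropic Gaussian steps. Section 4 represents such steps by shared particles, from which Section 5 derives the single map. Section 6 proves the list coupling, and Section 7 turns it into fully polynomial features and a search structure.

## 2. Notations and Framework

### 2.1 Measures and Affinities

We write $\mathrm{Mol}_d$ for the probability measures with at most d atoms, each atom being described by n real numbers. We take η ∈ (0,1]. The kernel κ is called *accessible* in either of two cases:

- it is the dot-product on the unit ball of $\mathbb R^n$;
- $\kappa(x,y)=E\,\psi(x)\psi(y)$ for a random function with $|\psi|\le2$ that can be drawn and evaluated in time polynomial in n.

The Gaussian kernel is accessible through its Fourier features.

For laws P, Q with positive densities p, q, let $B(P,Q)=\int\sqrt{pq}$ be the Bhattacharyya affinity. The Jensen divergence J satisfies

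$$\log2-J(P,Q)=\tfrac12\int\big[p\log(1+q/p)+q\log(1+p/q)\big].$$

For χ ≥ 1, $\mathcal G_{n,\chi}$ is the set of Gaussian laws on $\mathbb R^n$ with arbitrary mean and with covariance between $\chi^{-1}I$ and I.

Put $\bar S=(S+S')/2$ and $F=\frac12\bar S^{-1/2}(S-S')\bar S^{-1/2}$. The affinity of N(m,S) and N(m′,S′) equals

$$B=\det(I-F^2)^{1/4}\exp\big(-\tfrac18(m-m')^\top\bar S^{-1}(m-m')\big).$$

The determinant factor is unchanged if both covariances are inverted or multiplied by the same scalar. When $S,S'\preceq\lambda I$, the formula gives

$$\log\frac1B\ \ge\ \frac{|m-m'|^2}{8\lambda}+\frac{\|S-S'\|_F^2}{16\lambda^2}.\tag{2}$$

### 2.2 Model of Computation

Real arithmetic, elementary functions and integer parts have unit cost. A *random map* has access to its argument and to a table of independent uniform variables indexed by finite sequences of integers. All evaluations share this table, whose entries can be drawn when first requested. Probabilities and expected times refer to the table, for arbitrary fixed inputs. Constants in O(·) are absolute.

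## 3. Reduction to Nearly Isotropic Gaussian Steps

We first express the IGV, centering included, as a squared affinity.

**Proposition 1** *Let κ be accessible, δ ∈ (0,1/2] and $\chi=(2+4/\eta)^2$. There is a random map $\mu\mapsto P_\mu$ from $\mathrm{Mol}_d$ to some $\mathcal G_{n',\chi}$ such that*

$$E\,B(P_\mu,P_{\mu'})^2=k^\eta(\mu,\mu')+O(\delta).$$

*The dimension n′ and the running time are polynomial in n, d, 1/η and 1/δ.*

**Proof** Suppose first that κ is the dot-product on a ball of radius 2. Put $A=I+\Sigma(\mu)/\eta$ and $a=\eta^{-1/2}\int x\,d\mu$. Let $P_\mu$ be the law of (y,z), where $y\sim N(0,A^{-1})$ and, given y, $z\sim N(a^\top y,1)$. Integrating in z and then in y gives

$$B(P_\mu,P_{\mu'})^2=\frac{\sqrt{\det A\det A'}}{\det\big(\frac{A+A'}2+\frac14(a-a')(a-a')^\top\big)}=k^\eta(\mu,\mu').$$

The covariance of (y,z) and its inverse both have norm at most 2 + 4/η. A common rescaling therefore places these laws in $\mathcal G_{n',\chi}$.

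In the second accessible case, replace each component x by $(\psi_1(x),\dots,\psi_r(x))/\sqrt r$, using independent copies of ψ. By Hoeffding's inequality, a polynomial r makes all Gram entries on the two supports accurate to $\delta\eta/\sqrt{2d}$, with probability 1 − δ.

Each determinant in (1) has the form $\det(I+\Pi\Delta^{1/2}K\Delta^{1/2}\Pi/\eta)$. Here K is a Gram matrix of order at most 2d, Δ is the diagonal matrix of weights, and Π projects on the orthogonal complement of the vector of their square roots. On positive semidefinite matrices of that order, $M\mapsto\log\det(I+M)$ is $\sqrt{2d}$-Lipschitz for the Frobenius norm. Each log-determinant thus changes by at most δ. Both kernels take values in [0,1], which concludes the proof. ■

The next step replaces one ill-conditioned law by a short sequence of well-conditioned ones. Primes refer to a second law Q, conditioned on the same past as P.

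**Proposition 2** *Let τ ∈ (0,1/2]. There are $R=O(\tau^{-1}\log(\chi/\tau))$ and a fixed Markov kernel $x\mapsto(y_1,\dots,y_R)$, with $y_R$ a nonzero multiple of x, such that the following holds for $P,Q\in\mathcal G_{n,\chi}$.*

*(i) If x ∼ P, the law of $y_j$ given $y_1,\dots,y_{j-1}$ is $N(m_j,S_j)$, with parameters computable in polynomial time. The matrix $S_j$ does not depend on the past, and $I\preceq S_j\preceq(1+\tau)I$.*

*(ii) The likelihood ratio of the sequence is q(x)/p(x).*

*(iii) $\|S_j-S_j'\|_F^2\le64\tau^2\log(1/B(P,Q))$ for all j.*

**Proof** Let $t_j=(1+\tau)^j-1$, and let R − 1 be the first index with $t_{R-1}\ge\chi/\tau$. For j < R, let $y_j$ be $\sqrt{t_j-t_{j-1}}\,x$ plus independent standard Gaussian noise. Set $y_R=\sqrt{\chi+t_{R-1}}\,x$. Since the sequence determines x, (ii) holds.

If A is the inverse covariance of P, Gaussian conditioning gives

$$S_j=I+\tau U_j,\quad U_j=(1+t_{j-1})(A+t_{j-1}I)^{-1}\quad(j<R),$$

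$$S_R=(\chi+t_{R-1})(A+t_{R-1}I)^{-1}.$$

As $I\preceq A\preceq\chi I$, (i) follows.

The centered Gaussians with covariances A, A′ have affinity at least B(P,Q). Adding the same independent noise to both cannot decrease it. By inversion and scaling, the same lower bound holds for the covariances $U_j,U_j'$. Hence (2), with λ = 1, bounds both $\|U_j-U_j'\|_F^2$ and $\|(A-A')/\chi\|_F^2$ by $16\log(1/B(P,Q))$. This proves (iii) for j < R. For j = R, the resolvent identity gives $\|S_R-S_R'\|_F\le2\tau\|(A-A')/\chi\|_F$. ■

We make each step exactly isotropic by drawing part of its noise from the table. For τ ≤ δ ≤ 1/2, let $L_j$ be the Cholesky factor of $S_j-(1-\delta)I$, a matrix with spectrum in [δ,2δ]. With a shared standard Gaussian vector $\zeta_j$, step j can be performed by drawing

$$\frac{y_j}{\sqrt{1-\delta}}\sim N(\bar m_j,I),\qquad\bar m_j=\frac{m_j+L_j\zeta_j}{\sqrt{1-\delta}}.\tag{3}$$

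Along a segment of matrices, $L^{-1}dL$ is the lower triangular part of $L^{-1}dS\,L^{-\top}$ with its diagonal halved. Consequently

$$\|L_j-L_j'\|_F^2\le\frac2\delta\,\|S_j-S_j'\|_F^2.\tag{4}$$

## 4. Shared Particle Representations

**Definition 3** *A* representation *of a family of laws is a random countable set of particles c, with positions y(c), together with weights $w_P(c)\ge0$ for each law P of the family, such that*

$$E\sum_cw_P(c)\,\delta_{y(c)}=P.$$

*We write $W_P=\sum_cw_P(c)$ and $\hat B(P,Q)=E\sum_c\sqrt{w_P(c)w_Q(c)}$.*

Only the weights depend on the law. The inequality $2\sqrt{w_Pw_Q}\le w_P\sqrt{q/p}+w_Q\sqrt{p/q}$ shows that, for F ≥ 0,

$$E\sum_c\sqrt{w_P(c)w_Q(c)}\,F(y(c))\le\int F\sqrt{pq}.\tag{5}$$

In particular $\hat B\le B$.

### 4.1 Thinning

A *window* is a probability density φ on ℝ whose square root is absolutely continuous. We put

$$\mathcal I=4\int\big((\sqrt\phi)'\big)^2,\qquad\theta(t)=\frac{\phi(\log t)}t.$$

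Let $\mathcal C$ be either ℝ with Lebesgue measure or a countable set with counting measure. Draw a Poisson process of unit intensity on $\mathcal C\times(0,\infty)$. *Thinning* turns a weight function w on $\mathcal C$ into weights

$$w^+(c,u)=\theta\big(u/w(c)\big)$$

on the points of the process, with $w^+=0$ where w = 0. The point (c,u) inherits the position of c, and we call $z=\log(u/w(c))$ its *level* for w.

**Proposition 4** *Let w, w′ be integrable weight functions.*

*(i) For F ≥ 0, $E\sum w^+(c,u)F(c,z)=\int_{\mathcal C}\int_{\mathbb R}w(c)F(c,z)\phi(z)\,dz\,dc$.*

*(ii) $\operatorname{Var}\sum w^+\le\sup\theta\cdot\int w$.*

*(iii) $E\sum(\sqrt{w^+}-\sqrt{w'^+})^2\le(1+\mathcal I)\int(\sqrt w-\sqrt{w'})^2$.*

**Proof** The first two claims follow from the mean and variance formulas for Poisson sums, after substituting $u=w(c)e^z$. For (iii), fix c and let h = log(w/w′). The contribution of c to the left side is

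$$(\sqrt w-\sqrt{w'})^2+\sqrt{ww'}\int\big(\sqrt{\phi(z)}-\sqrt{\phi(z+h)}\big)^2dz.$$

The integral is at most $\mathcal Ih^2/4$, and $\sqrt{ww'}\,h^2/4\le4\sqrt{ww'}\sinh^2(h/4)=(\sqrt w-\sqrt{w'})^2$. If either weight vanishes, the second term is absent. ■

### 4.2 Merging

Consider laws of a pair of blocks. Take a representation of the laws of the first block, and an independent one of the conditional laws of the second. Give the pair $(c_1,c_2)$ the weight $w_P(c_1)\,w_P(c_2\mid y(c_1))$, and thin. We call this operation *merging*. By Proposition 4(i), it produces a representation of the joint laws. Subscripts 1 and 2 below refer to the two blocks.

**Proposition 5** *Suppose that, for constants Λ ≥ 1 and $e_1,e_2\ge0$, and for all y,*

$$1-\hat B_1\le\Lambda(1-B_1+e_1),\qquad1-\hat B_2(y)\le\Lambda(1-B_2(y)+e_2).$$

*After merging, $1-\hat B\le\Lambda(1+\mathcal I)(1-B+e_1+e_2)$. Moreover, without these assumptions,*

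$$EW^2\le(1+\sup\theta)\;EW_1^2\;\sup_yEW_2(y)^2.$$

**Proof** Before thinning, $1-\hat B$ equals

$$1-\hat B_1+E\sum_{c_1}\sqrt{w_Pw_Q}\,\big(1-\hat B_2(y(c_1))\big).$$

Apply (5) and the identity $1-B=1-B_1+\int\sqrt{p_1q_1}\,(1-B_2)$. Since $2(1-\hat B)=E\sum(\sqrt{w_P}-\sqrt{w_Q})^2$, thinning costs a factor of at most $1+\mathcal I$.

Before thinning, the Cauchy–Schwarz inequality bounds the second moment by $EW_1^2\sup_yEW_2(y)^2$, which is at least 1. Thinning adds at most sup θ. ■

For n a power of two, the *coordinate tree* is the following representation of the laws N(m,I). At leaf i we thin the density of $N(m_i,1)$. We then merge along a complete binary tree, using independent Poisson processes at distinct nodes. Propositions 4 and 5 give

$$1-\hat B\le(1+\mathcal I)^{1+\log_2n}\big(1-e^{-|m-m'|^2/8}\big),\qquad EW^2\le(1+\sup\theta)^{2n}.\tag{6}$$

Particles have discrete names. A leaf particle is named by its unit interval and its index there in increasing order of u. A merged particle is named by its two parents and its index. The table can therefore supply every Poisson process on demand. At any node, the expected number of particles with level at most ℓ is at most $e^\ell$.

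## 5. Euclidean Features

A wide window loses little affinity, so the square roots of the weights can serve as features.

**Theorem 6** *Let K be the kernel $k^\eta$ on $\mathrm{Mol}_d$ for an accessible κ, or the affinity B on $\mathcal G_{n,\chi}$. For ε, α ∈ (0,1/2), there is a random map Φ into $\mathbb R^D$, with $D=O(\varepsilon^{-2}\log(1/\alpha))$, such that for every pair of inputs*

$$\Pr\big(|\langle\Phi(\mu),\Phi(\mu')\rangle-K(\mu,\mu')|>\varepsilon\big)\le\alpha.$$

*Its expected running time is $e^{O(1/\varepsilon)}\log(1/\alpha)$ times a polynomial in n, d and 1/η in the first case, and in n and χ in the second.*

**Proof** We begin with B. Adding standard Gaussian coordinates, we may assume that n is a power of two. Let δ be a small constant multiple of ε, and apply Proposition 2 with $\tau=\delta^4/\log^2(3\chi)$. Represent each step (3) by its own coordinate tree, and merge the R steps along a balanced binary tree.

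We use the windows

$$\phi(z)=\tfrac2\omega\sin^2\big(\pi(z-b)/\omega\big),\qquad b\le z\le b+\omega,$$

for which $\mathcal I=4\pi^2/\omega^2$, and $\sup\theta\le e^{-b}$ when ω ≥ 2. The parameters are:

- $b_1=\log(nR)$ and $\omega_1=2\pi\sqrt{(1+\log_2n)/\delta}$ inside coordinate trees;
- $b_2=\log R$ and $\omega_2=2\pi\sqrt{\lceil\log_2R\rceil/\delta}$ between steps.

Proposition 5 gives $EW^2\le e^3$.

*Bias.* Let $\beta_j$ be the affinity of the two conditional laws at step j. Average (6) over $\zeta_j$ by Jensen's inequality, and use (2) and (4). The representation of that step satisfies

$$1-\hat B_j\le e^\delta\,\frac{1+\delta}{1-\delta}\Big(1-\beta_j+\frac{\|S_j-S_j'\|_F^2}{2\delta}\Big).$$

Propositions 5 and 2 then give

$$1-\hat B\le(1+O(\delta))\big(1-B+32R\tau^2\delta^{-1}\log(1/B)\big).$$

If B ≥ δ, the last term is O(δ). As $0\le\hat B\le B$, we have $\hat B=B+O(\delta)$ in all cases.

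*Computation.* Discard the leaf particles farther than $2\sqrt{\log(nR/\delta)}$ from the mean used at their leaf, together with all particles built from them. By Proposition 4(i), this removes expected mass at most δ². It changes $\hat B$ by at most 2δ.

Put $N_i=e^{b_i+\omega_i}$. A coordinate tree is then computed in expected time polynomial in $nN_1/\delta$. A block of steps is computed by one call to its first half, followed by one call to its second half for each particle of nonzero weight obtained. The halves use independent randomness, so the expected number of coordinate trees evaluated is at most $(1+N_1)(1+N_2)^{\lceil\log_2R\rceil}$. The logarithm of the total cost is

$$O\Big(\log(2n)+\sqrt{\log(2n)/\delta}+\log^2R+\delta^{-1/2}\log^{3/2}R\Big)=O(\log n+\log\chi+1/\delta).$$

*Dimension.* With independent shared signs $s_c$, set $u(P)=\sum_cs_c\sqrt{w_P(c)}$ over the computed particles. Then $E\,u(P)u(Q)=B+O(\delta)$ and $Eu^4\le3e^3$. For $k^\eta$, use Proposition 1 and multiply two independent copies of $u(P_\mu)$. The fourth moment remains bounded.

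Clip the resulting feature to $[-\delta^{-1/2},\delta^{-1/2}]$. By Hölder's inequality, this changes the expected product by O(δ). The product is now bounded by 1/δ and has variance O(1). Let Φ consist of D independent copies divided by $\sqrt D$, and apply Bernstein's inequality. ■

## 6. Recovering a Sample from a Short List

In Theorem 6 the bias is quadratic in the inverse width of the window, while the cost is exponential in that width. We now remove this tradeoff. The particles will only serve to locate a common point, at which the true densities can be evaluated. We therefore need tail bounds on the ratio of the weights at every node.

### 6.1 Isotropic Laws

**Proposition 7** *Let H ≥ log n exceed a suitable absolute constant. There is a random map from $m\in\mathbb R^n$ to a finite, possibly empty, list of particles $c_1(m),c_2(m),\dots$, whose first r terms are computed in expected time $re^{O(H)}$, with the following properties. An empty list counts as a failure.*

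*(i) The law of the position of $c_1(m)$ is within $e^{-H}$ of N(m,I) in total variation. Outside failure, it is dominated by 2N(m,I).*

*(ii) If $s=|m-m'|$ satisfies s² ≤ H, there is an event $\mathcal E$ of probability at least $1-e^{-H}$ on which $c_1(m)=c_r(m')$ for some r, and*

$$E[r\,1_{\mathcal E}]\le9e^{64s^2}.$$

**Proof** *Construction.* Pad m with zeros, so that $n=2^K$ and $H^3\le n\le2e^H$. In particular K ≤ 2H. Apply a shared uniform random rotation. Both operations are undone on the output positions.

Build the coordinate tree with the window N(σ²,σ²), where σ² = 1000H. Then

$$\theta(e^z)=\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{\sigma^2}2-\frac{z^2}{2\sigma^2}\Big).\tag{7}$$

Call a particle *kept* for m if all levels used to build it are at most 3σ², and each of its coordinates is within 2σ of the corresponding coordinate of m. The kept particles can be listed from the leaves upwards in expected time $e^{O(H)}$.

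Give each root particle a shared standard exponential variable $E_c$. If the kept particles have total weight at least 1/2, output them in increasing order of $E_c/w_m(c)$. Otherwise output the empty list. Given the particles, c is output first with probability at most $2w_m(c)$. This proves the domination in (i).

*Change of measure.* Let $c_*$ minimize $E_c/w_m(c)$ over all root particles, kept or not. Given the particle system, it equals c with probability $w_m(c)/W_m$. Let ℚ be the law of the system and a marked particle obtained by using $w_m(c)$ in place of this ratio. The actual law has density $1/W_m$ with respect to ℚ. By (6) and (7), their total variation distance is at most $E|W_m-1|\le e^{-3H}$.

Under ℚ the rotation is still uniform. Given the rotation, Proposition 4(i) shows that the marked particle has coordinates $m_i+g_i$ and, at each node v, level $\sigma^2+\sigma\xi_v$, where all $g_i$ and $\xi_v$ are independent standard Gaussians. With probability at least $1-e^{-3H}$ they are all bounded by σ in absolute value, and the particle is then kept.

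The expected weight of the particles that are not kept is therefore at most $e^{-3H}$. Except with probability $O(e^{-3H})$, the kept weight is at least 1/2 and $W_m\le2$. This proves (i). The same bounds hold for m′.

*The ratio of the weights.* Assume s > 0, as the case s = 0 follows from (i). Work under ℚ, and let $\Delta_i$ be the coordinates of m − m′ after rotation. Let $h_v$ and $h_v^+$ be the values of $\log(w_m/w_{m'})$ for the marked particle, before and after thinning at node v.

At leaf i we have $h_v=\Delta_ig_i+\Delta_i^2/2$. At an internal node, $h_v$ is the sum of $h^+$ over the two children. The level for m′ exceeds the level for m by $h_v$, so (7) gives

$$h_v^+=h_v+\frac{h_v}\sigma\,\xi_v+\frac{h_v^2}{2\sigma^2}.$$

Write u < v when u is a strict descendant of v, and put

$$D_v=\sum_{\text{leaves }i\text{ of }v}\Delta_i^2,\qquad V_v=D_v+\sigma^{-2}\sum_{u<v}h_u^2.$$

Reveal the Gaussian variables from the leaves upwards. Then $h_v=M_v+V_v/2$, where $M_v$ is a sum of conditionally centered Gaussian increments whose conditional variances add up to $V_v$. Given the rotation, we thus have

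$$E_{\mathbb Q}\exp(\lambda M_v-\lambda^2V_v/2)=1\qquad(\lambda\in\mathbb R).\tag{8}$$

The same holds for $h_v^+$, with $V_v^+=V_v+h_v^2/\sigma^2$.

We will show that $V_v^+$ stays below $2a_k$ at height k, where

$$a_k=16s^2\,(2^k+H2^{k/2})/n.$$

These numbers satisfy $a_k\le32s^2\le32H$ and $a_k\le32H2^k/n+16$. Summing geometric series gives

$$\sum_{l<k}a_l\le3a_k,\qquad\sum_{l<k}2^{k-l}a_l\le6Ha_k,\qquad\sum_{l<k}2^{k-l}a_l^2\le192Ha_k.\tag{9}$$

*Two concentration bounds.* For v at height k, the variable $nD_v/s^2$ has the law of the conditional mean of the sum of $2^k$ squared coordinates of a standard Gaussian vector, given its direction. Jensen's inequality yields $E\exp(nD_v/(4s^2))\le\exp(2^k)$. Hence, except with probability $e^{-4H}$,

$$D_v\le a_k.\tag{10}$$

For u at height l, let $Y_u=M_u^2\,1\{V_u\le2a_l\}/(8a_l)$. By (8),

$$E_{\mathbb Q}\big[e^{\lambda M_u};\,V_u\le2a_l\big]\le e^{\lambda^2a_l}.$$

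Integrating over $\lambda\sim N(0,1/(4a_l))$ gives $E_{\mathbb Q}e^{Y_u}\le1+\sqrt2<e$. Given the rotation, the $Y_u$ at one height are independent. For v at height k and l ≤ k, we therefore have, except with probability $e^{-4H}$,

$$\sum_{u\le v\text{ at height }l}Y_u\le2^{k-l}+4H.\tag{11}$$

By a union bound, all instances of (10) and (11) hold together with ℚ-probability $1-O(e^{-2H})$.

*Induction on the height.* Work on that event. Let v have height k, and suppose that $V_u\le2a_l$ at all nodes u of height l < k. At those nodes $h_u^2\le16a_lY_u+2a_l^2$. By (9) and (11),

$$\sum_{u<v}h_u^2\le\sum_{l<k}\Big(16a_l(2^{k-l}+4H)+2^{k-l+1}a_l^2\Big)\le672Ha_k.$$

Thus $V_v\le1.672\,a_k$, which completes the induction. Applying (11) with l = k now gives $h_v^2\le144Ha_k$. Hence $V_v^+\le2a_k$ and $|h_v|\le\sigma^2$ at every node.

*The rank.* Let $\mathcal E$ be the event, under the actual law, that:

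- (10) and (11) hold for $c_*$;
- all its $|g_i|$ and $|\xi_v|$ are at most σ;
- both kept weights are at least 1/2, and $W_{m'}\le2$.

It has probability at least $1-e^{-H}$, and it depends only on the particle system and $c_*$. On $\mathcal E$ the levels of $c_*$ for m′ are at most 3σ², and its coordinates are within σ + s ≤ 2σ of those of m′. So $c_*=c_1(m)$ belongs to the list of m′.

Given the system and $c_*$, the winning time $T=E_{c_*}/w_m(c_*)$ has mean $1/W_m$. Given T as well, the other variables $E_c-Tw_m(c)$ are standard exponentials. Let $h^+$ be the final log-ratio of $c_*$. Another particle c precedes it for m′ with probability at most $Te^{h^+}w_{m'}(c)$. The conditional mean of r is therefore at most $1+e^{h^+}W_{m'}/W_m$. Passing to ℚ,

$$E[r1_{\mathcal E}]\le1+8\,E_{\mathbb Q}\big[e^{h^+};\mathcal E\big]\le1+8e^{2a_K}\le9e^{64s^2}.$$

The middle inequality is (8) for $h^+$ at the root, with λ = 1. ■

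### 6.2 Gaussian Laws and Their Mixtures

**Theorem 8** *Let ε ∈ (0,1/2). On mixtures of at most d laws of $\mathcal G_{n,\chi}$, there are random maps $P\mapsto c(P)$ and $Q\mapsto\mathcal L(Q)$, computable in expected time $(nd\chi/\varepsilon)^{O(1)}$, with the following properties. The first map returns a particle, with position X, or fails. The second returns a set of at most $(d\chi/\varepsilon)^{O(1)}$ particles.*

*(i) The law of X is within ε of P in total variation. Outside failure, it is dominated by $(2\chi)^{O(1)}P$.*

*(ii) For all P and Q,*

$$\Pr\big(q(X)\ge\varepsilon\,p(X)\ \text{ and }\ c(P)\notin\mathcal L(Q)\big)\le\varepsilon.$$

**Proof** Suppose first that d = 1. Use Proposition 2 and (3) with τ = δ = 1/2, so that R = O(log 2χ). Put ℓ = log(8/ε) and $M=9^R\exp\big((64\cdot1664+1)\ell\big)$. Choose H of order log(nχ/ε), at least 1664ℓ and log(8R/ε), and large enough for Proposition 7. Each step uses an independent copy of the map of that proposition.

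To compute c(P), select the first particle in the list of $\bar m_j$ at every step. Return the last particle selected, with its position rescaled from $y_R$ to x. By Proposition 7(i), the sequence $(\zeta_j,y_j)_j$ is within $Re^{-H}$ in total variation of the exact Gaussian sequence. Outside failure, its law is dominated by $2^R$ times the exact one. This proves (i).

To compute $\mathcal L(Q)$, run the same procedure for Q, selecting the particle of rank $r_j$ at step j. Do so for all rank sequences with $\prod_jr_j\le M$, dropping those that request a missing particle. The number of these sequences is at most

$$M^2\Big(\sum_{r\ge1}r^{-2}\Big)^R=(\chi/\varepsilon)^{O(1)}.$$

The inputs at each step are independent of the particles of that step, so the time bound follows.

For (ii), let $s_j=|\bar m_j-\bar m_j'|$, both means being evaluated along the trajectory selected for P. We first bound $\sum s_j^2$ for the exact Gaussian sequence. If $\beta_j$ is the conditional affinity at step j, successive conditioning and Proposition 2(ii) give

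$$E\Big[\sqrt{q(X)/p(X)}\,\prod_j\beta_j^{-1}\Big]=1.$$

Outside an event of probability ε/8, the inequality q(X) ≥ εp(X) thus implies $\sum_j\log(1/\beta_j)\le2\ell$. By (2), it then implies

$$\sum_j|m_j-m_j'|^2\le24\ell,\qquad\sum_j\|S_j-S_j'\|_F^2\le72\ell.$$

The second sum is deterministic. If it exceeds 72ℓ, (ii) already follows. Otherwise, (4) gives $\sum\|L_j-L_j'\|_F^2\le288\ell$, and each $L_j-L_j'$ has operator norm at most 2. By Gaussian concentration, $\sum|(L_j-L_j')\zeta_j|^2\le392\ell$ except with probability ε/8. Together these bounds give $\sum s_j^2\le1664\ell\le H$. Passing to the actual trajectory adds $Re^{-H}\le\varepsilon/8$ to the exceptional probability.

Let $\mathcal E_j$ and $r_j$ be given by Proposition 7(ii) at step j. The probability that some step has $s_j^2\le H$ while $\mathcal E_j$ fails is at most ε/8. Conditioning step by step,

$$E\prod_j\frac{r_j\,1_{\mathcal E_j}\,1\{s_j^2\le H\}}{9e^{64s_j^2}}\le1,$$

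where the product is zero after a failure. Outside one more event of probability ε/8, this product is at most $e^\ell$. Therefore, except with total probability less than ε, q(X) ≥ εp(X) implies $\prod r_j\le M$. The procedure for Q then tries this rank sequence and reproduces the trajectory of P.

Now let $P=\sum a_iP_i$ and $Q=\sum b_jQ_j$. Apply the above with accuracy ε′ = ε²/(2d). Choose i independently with probability $a_i$, return $c(P_i)$, and set $\mathcal L(Q)=\bigcup_j\mathcal L(Q_j)$. Property (i) is preserved. With probability at least 1 − ε/2 we have $a_i\ge\varepsilon/(2d)$. In that case q(X) ≥ εp(X) implies $q_j(X)\ge\varepsilon'p_i(X)$ for some j. A union bound over j proves (ii). ■

## 7. Fully Polynomial Features

### 7.1 Bilinear Approximation

**Theorem 9** *Let K be one of the following kernels:*

*(a) $k^\eta$ on $\mathrm{Mol}_d$, for an accessible κ, in which case we put Γ = 1/η;*

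*(b) B or log 2 − J on mixtures of at most d laws of $\mathcal G_{n,\chi}$, in which case we put Γ = dχ.*

*For ε, α ∈ (0,1/2), there are random maps Φ and Ψ into $\mathbb R^D$, with $D=(\Gamma/\varepsilon)^{O(1)}\log(1/\alpha)$, such that for every pair of inputs*

$$\Pr\big(|\langle\Phi(\mu),\Psi(\mu')\rangle-K(\mu,\mu')|>\varepsilon\big)\le\alpha.$$

*Both maps run in expected time $(nd\,\Gamma/\varepsilon)^{O(1)}\log(1/\alpha)$.*

**Proof** The kernels in (b) have the form $\int p\,f(\log(q/p))$, with

$$f(t)=e^{t/2}\qquad\text{or}\qquad f(t)=\tfrac12\big[\log(1+e^t)+e^t\log(1+e^{-t})\big].$$

In both cases $0\le f'\le f\le e^{t/2}$. Let δ be a small constant multiple of ε, put T = 2 log(1/δ), and apply Theorem 8 with accuracy $e^{-T-1}$.

Define two sparse vectors indexed by pairs (particle, integer).

- The vector **u**(P) has a single entry 1, at $(c(P),\lfloor\delta^{-1}\log p(X)\rfloor)$. It is zero after a failure.
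- For $c\in\mathcal L(Q)$ with position x, the entry (c,j) of **v**(Q) is $f(\log q(x)-j\delta)$ whenever $|\log q(x)-j\delta|\le T$. All other entries are zero.

With t = log(q(X)/p(X)), we have

$$\langle\mathbf u(P),\mathbf v(Q)\rangle=f(\tilde t)\,1\{|\tilde t|\le T\}\,1\{c(P)\in\mathcal L(Q)\},\qquad t\le\tilde t<t+\delta.\tag{12}$$

This quantity lies in [0,1/δ]. By Theorem 8, removing the last indicator and giving X the law P changes its mean by at most $2e^{-T-1}/\delta\le\delta$. Next,

$$\int_{|t|>T-1}\sqrt{pq}\le2e^{-(T-1)/2}=O(\delta),\qquad f(t)\le f(\tilde t)\le e^\delta f(t).$$

The mean of (12) is therefore K(P,Q) + O(δ).

Take the dot-products of **u** and **v** with one vector of independent shared signs. This gives scalars u(P) and v(Q) with the same expected product, and with $|u|\le1$ and $|v|\le(d\chi/\delta)^{O(1)}$. Let Φ and Ψ consist of D independent copies of this pair, divided by $\sqrt D$. Hoeffding's inequality proves (b).

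For (a), apply the construction for B to the single Gaussian $P_\mu$ of Proposition 1, and multiply two independent copies. The resulting scalars are bounded by $(\eta\delta)^{-O(1)}$, and their expected product is $k^\eta+O(\delta)$. We conclude in the same way. ■

Taking $\alpha=1/(3N^2)$, all entries of the Gram matrix of N measures are represented within ε, with probability at least 2/3. The time is N log N times a polynomial in the other parameters. After rescaling, case (b) with χ = 1 covers Gaussian Parzen estimates of a common bandwidth in any dimension. It thus gives a bilinear approximation of the logarithm of the smoothed entropy kernel $e^{-J}$ of Cuturi et al. (2005).

### 7.2 Search among Covariance Matrices

The sparse vectors above can also serve as hash keys, following the scheme of Indyk and Motwani (1998). Consider the log-determinant divergence

$$D_S(A,A')=\log\det\tfrac{A+A'}2-\tfrac12\log\det(AA').$$

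**Corollary 10** *Let r > 0 and c > 1 satisfy cr ≤ log N. Consider N stored matrices and a fixed query, all symmetric of order n with spectrum in $[\chi^{-1},1]$. There is a data structure with expected query time*

$$\mathrm{poly}(n,\chi,1/r,\log N)\;N^{O(1/c)}$$

*and N times that expected construction time, with the following guarantee. If some stored matrix is within divergence r of the query, it returns one within cr, with probability at least 2/3.*

**Proof** Associate with A the product of $k=\lceil2\log N/(cr)\rceil$ copies of N(0,A). Two such laws have affinity $e^{-kD_S/2}$. This is at least $\rho=N^{-3/(2c)}$ when $D_S\le r$, and at most 1/N when $D_S>cr$.

Use **u** and **v** with $f(t)=e^{t/2}$ and δ a small constant multiple of ρ. Store each matrix under the index of the nonzero entry of **u**. A query visits the support of **v** and tests the matrices found, stopping at the first one within cr.

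For a pair within r, (12) has mean at least ρ/2 and is bounded by 1/δ. The pair therefore collides with probability at least ρδ/2. Any collision requires $q(X)/p(X)\ge e^{-T-1}$. By Markov's inequality and the domination in Theorem 8(i), a pair beyond cr collides with probability at most $(2\chi)^{O(1)}/(\delta N)$. Using $O(\rho^{-2})$ independent tables gives the result. ■

## 8. Conclusion

For accessible component kernels, the regularized IGV can be replaced by a dot-product between vectors computed one measure at a time, at a cost polynomial in the input size, 1/η and 1/ε. The central step is that a sample of one Gaussian law can be recovered from a short list computed from another, unless the second law makes it very unlikely.

The exponents in our proofs are very large, and we make no claim of practical efficiency. The fully polynomial construction uses two maps, so its approximate Gram matrix need not be positive semidefinite. We have not determined whether a single map can be computed in time polynomial in 1/ε, or whether the dependence on 1/η can be made polylogarithmic.
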